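# Beyond Three Layers: The Reach of Cooperativeness in Multidirectional Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In three-directional associative memories, layers trained on informative datasets help layers trained on poor ones. We determine how far this cooperativeness extends when $n$ equal layers are coupled with unit strength along a graph of bounded degree. We treat supervised Hebbian learning in the large-dataset limit, at zero temperature and loads at most one. Retrieval means an extensive energy barrier around a state in which all layers recall the same archetype. For every connected graph and all dataset entropies, we prove upper and lower bounds on the storage capacity that agree within a factor $O(\log^4 n)$, without assuming replica symmetry. They agree within a constant on expanders and on cubic lattices of dimension $d\ne4$ with uniform entropy or one clean face. If a lattice of side $L$ has one clean face and entropy $\rho$ elsewhere, its capacity has order $\min(L,1+\rho)^{d-4}$ for $d\le3$, and stays bounded away from zero exactly when $d\ge5$. If $k\ge1$ layers are clean and the others have entropy at least $\sqrt n$, no such architecture has capacity above order $k^2/n$, and expanders attain order $\min(1,k^2/n)$.

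## 1 Introduction

Hopfield's network [1] stores memories as valleys of an energy landscape. Its hetero-associative descendants, the bidirectional memory [2] and the three-directional memory (TAM) [3], distribute each memory over several layers, which may be trained on data of unequal quality.

Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi [4, 5] studied this situation for the TAM under replica symmetry. They found that the retrieval region shrinks as the dataset entropy grows, and that a clean layer enlarges the retrieval regions of its noisy partners. They named the latter effect *cooperativeness*. In a TAM every layer touches every other, so their analysis leaves open how far the help can travel and how many layers can share it.

For a single layer, replica theory predicts that retrieval at positive load disappears as the patterns become Gaussian [6]. The Gaussian and binary Hopfield models have recently been solved [7, 8]. We know of no earlier bounds that determine how capacity depends on the entropies and the geometry of many layers.

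Our main finding is that cooperativeness obeys an electrostatic law. Regard the layers as nodes of an electrical network, and ground a layer of entropy $\rho$ through a conductance $(1+\rho)^{-2}$. Up to logarithms, retrieval at load $\gamma$ is possible exactly when every set $S$ of layers has conductance to ground of order at least $\sqrt{\gamma|S|}$.

This balance of elasticity against disorder is the mechanism of Larkin and Imry–Ma [9], made rigorous for random-field systems in [10, 11]. Our upper bound belongs to that tradition. Our lower bound borrows from Dembin, Elboim, Hadas and Peled [12] the idea of deforming the disorder along the pieces of a Green function. Their random surfaces have an exact shift symmetry. Here that role is played by a nonlinear rotation of the retrieved pattern into a non-retrieved one, and the cost of this rotation produces the conductance $(1+\rho)^{-2}$.

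## 2 The Supervised Hebbian protocol on a graph of layers

Let $(V,E)$ be a connected graph with $n\ge2$ vertices and degrees at most $D$. Each vertex $x$ carries a layer $\sigma^x\in\{\pm1\}^N$ and $K$ archetypes, whose entries $\xi^x_{i\mu}$ are independent uniform signs.

The layer sees $M$ examples of quality $r_x$ per archetype, so its *dataset entropy* is $\rho_x=(1-r_x^2)/(Mr_x^2)$. As in [4, 5], we take the large-dataset limit $M\to\infty$ at fixed $\rho_x\in[0,\infty)$. The example averages, normalized to unit variance as in [5], become
$$\eta^x_{i\mu}=\frac{\xi^x_{i\mu}+\sqrt{\rho_x}\,z^x_{i\mu}}{\sqrt{1+\rho_x}},$$
with independent standard Gaussians $z^x_{i\mu}$. The cost function is
$$\mathcal H(\sigma)=-\frac1N\sum_{xy\in E}\sum_{i,j=1}^N\sum_{\mu=1}^K\eta^x_{i\mu}\eta^y_{j\mu}\sigma^x_i\sigma^y_j .$$
The symmetric TAM is the triangle. We fix the graph and the entropies, set $K=\lfloor\gamma N\rfloor$ with $\gamma\in(0,1]$, and let $N\to\infty$. "Whp" means with probability tending to one.

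We focus on archetype $\mu=1$ and write $\eta^x_{i\perp}=(\eta^x_{i\mu})_{\mu\ge2}$. The order parameters are
$$m_x=\frac1N\sum_i\sigma^x_i\eta^x_{i1},\qquad w_x=\frac1N\sum_i\sigma^x_i\eta^x_{i\perp}.$$
Thus $\mathcal H=-NW$, where $W=\sum_{xy\in E}(m_xm_y+w_x\cdot w_y)$. The majority vote $\sigma^x_i=\operatorname{sign}\eta^x_{i1}$ has $m_x>0.57$ whp at every entropy. Our notion of retrieval is an energy barrier in the spirit of Newman [13].

**Definition.** The network *retrieves at load $\gamma$* if there are an open set $O\subset(\frac12,\infty)^V$, a compact set $B\subset O$ and $\varepsilon_0>0$, all independent of $N$, with the following property. Whp some $\sigma$ with $m(\sigma)\in B$ satisfies
$$\mathcal H(\sigma')\ge\mathcal H(\sigma)+\varepsilon_0N\quad\text{whenever } m(\sigma')\in O\setminus B.$$
The *capacity* $\gamma_c$ is the supremum of such loads in $(0,1]$.

Put $\kappa_x=(1+\rho_x)^{-2}$ and, for $s\in\mathbb R^V$,
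$$\mathcal E(s)=\sum_{xy\in E}(s_x-s_y)^2+\sum_x\kappa_xs_x^2 .$$
Let $G$ be the inverse of the matrix of this form. Define
$$\operatorname{cap}(S)=\min\{\mathcal E(s):s\ge1\text{ on }S\},\qquad \operatorname{Vol}(t)=\max\{|S|:\operatorname{cap}(S)\le t\},$$
$$\Gamma_+=\min_{S\ne\emptyset}\frac{|S|}{\sum_{x,y\in S}G(x,y)^2},\qquad \Gamma_-=\Big(\sum_{j\in\mathbb Z}2^{-j/2}\operatorname{Vol}(2^j)^{1/4}\Big)^{-4}.$$
Unless stated otherwise, $c,C>0$ and the constants implicit in $\asymp$ depend only on $D$.

**Theorem.** *For every such graph and all entropies:*

1. *If the network retrieves at load $\gamma\in(0,1]$, then $\gamma\le C\Gamma_+$.*
2. *It retrieves at every load $0<\gamma\le c\Gamma_-$. Given $\tau>0$, if $c$ may also depend on $\tau$, the retrieved state can be chosen so that whp, in every layer,*
$$\frac1N\sum_i\xi^x_{i1}\sigma^x_i\ge(1-\tau)\operatorname{erf}\big(1/\sqrt{2\rho_x}\big).$$
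3. *$\Gamma_+\le\min_{S\neq\emptyset}\operatorname{cap}(S)^2/|S|\le C(\log n)^4\,\Gamma_-$.*

The error function in part 2 is the Mattis magnetization of the Bayes-optimal estimator. Every layer therefore recalls almost as accurately as its dataset permits.

We first apply the theorem to lattices, with homogeneous and then heterogeneous entropies.

**Corollary 1 (range of cooperativeness).** *Let the graph be the grid $\{0,\dots,L\}^d$ with $L\ge1$. Assume one of the following.*

- *(a) All layers have entropy $\rho$, and $L\ge1+\rho$.*
- *(b) The layers on one face have entropy $0$, and the others have entropy $\rho$.*

*Put $\ell=\min(L,1+\rho)$. With constants depending only on $d$,*
$$\gamma_c\asymp\ell^{\,d-4}\ \ (d\le3),\qquad \frac{c}{\log^4(2\ell)}\le\gamma_c\le\frac{C}{\log(2\ell)}\ \ (d=4),\qquad \gamma_c\ge c\ \ (d\ge5).$$

At small load, a clean layer at the end of a chain thus sustains order $\gamma^{-1/3}$ very noisy layers, and no more. From dimension five on, a clean face sustains arbitrarily noisy layers at any distance, at a fixed positive load.

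We next optimize over architectures. Write $\kappa_V=\sum_x\kappa_x$.

**Corollary 2 (square-root law).** *On every graph as above, $\gamma_c\le C\kappa_V^2/n$. If the graph Laplacian has spectral gap at least $\lambda_0>0$, then*
$$\gamma_c\asymp\min\{1,\kappa_V^2/n\},$$
*with constants depending only on $D$ and $\lambda_0$.*

For the TAM this gives $\gamma_c\asymp(1+\min_x\rho_x)^{-4}$. At a common entropy $\rho$, a long chain improves this to $(1+\rho)^{-3}$ with no more synapses per neuron. A 3-regular expander on $n\ge(1+\rho)^4$ layers removes the decay altogether.

If $k\ge1$ layers are clean and the others have entropy at least $\sqrt n$, then $k\le\kappa_V\le k+1$. Order $\sqrt n$ clean layers are therefore necessary for a capacity of order one, and on expanders they suffice.

The proofs are in the appendices.

## 3 Conclusion

Each dataset anchors its layer to the archetype with strength $(1+\rho)^{-2}$, and the couplings spread this anchoring through the graph. The crosstalk on a set of layers grows as the square root of its size. Cooperativeness extends as far as the anchoring outweighs the crosstalk. Among bounded-degree architectures, expanders are optimal up to constants for every assignment of entropies.

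Our results concern simultaneous retrieval by all layers under the supervised protocol. We have not determined sharp constants or the power of the logarithm in dimension four.

## Appendix A. The response of one layer

We use two standard results.

- An $N\times K$ matrix with i.i.d. centered entries of variance $v^2$ and finite fourth moment has norm at most $(1+\sqrt\gamma+o(1))v\sqrt N$ whp [14].
- A product of densities $e^{-U}$ with $U''\ge a>0$ satisfies $\operatorname{Var}F\le a^{-1}\mathbb E|\nabla F|^2$ [15].

In particular, whp $m_x^2+|w_x|^2\le4.5$ for all $\sigma$ and $x$. Our matrices have subgaussian entries, so their norms divided by $\sqrt N$ have bounded moments. Events of vanishing probability therefore do not affect limiting moments of the order parameters.

Fix a layer and let $\eta$ denote one entry. Put $\bar m=\mathbb E|\eta|$, and let $\chi$ be twice the density of $\eta$ at zero, with $\chi=0$ if $\rho=0$. Since $\mathbb E\eta^4\le3$, Hölder's inequality gives $3^{-1/2}\le\bar m\le1$. Gaussian integration gives
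$$\lambda:=\bar m-\chi=(1+\rho)^{-1/2}\,\mathbb E\big[z^2\mathbf 1_{|z|\le\rho^{-1/2}}\big]\asymp\kappa.\tag{1}$$
On $[-\frac12,\frac12]$, the density of $\eta$ and its derivative are bounded uniformly in $\rho$.

Let $P=\{x:\rho_x\ge2\}$ be the poorly trained layers, and $I=V\setminus P$ the informed ones. On $I$ we have $\kappa\ge1/9$. On $P$ we have $\chi=\sqrt{2(1+1/\rho)/\pi}\,e^{-1/(2\rho)}\ge3/4$, and minus the logarithmic derivative of the density is
$$f(y)=(1+1/\rho)y-\nu\tanh(\nu y),\qquad \nu=\sqrt{1+\rho}/\rho .$$
The odd function $r(y)=f(y)-y$ has $r'(y)=-\rho^{-2}+\nu^2\tanh^2(\nu y)$. Hence
$$\tfrac34\le f'\le2,\quad |f''|\le C,\quad |r(y)|+|r'(y)|\le C\kappa(1+|y|^3).\tag{2}$$
Integration by parts gives
$$\mathbb E[\eta\,r(\eta)]=0,\qquad \mathbb E[r(\eta)\operatorname{sign}\eta]=-\lambda.\tag{3}$$
For a layer in $P$, put $e=N^{-1}\sum_i\sigma_i\,r(\eta_{i\perp})$, with $r$ applied entrywise.

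**Lemma 1.** *For each $\varepsilon>0$ there is $\gamma_0>0$, independent of $\rho$, such that for $\gamma\le\gamma_0$ the following holds whp. For all $|v|\le1$ and all $\sigma$ satisfying $\sigma_i(\eta_{i1}+\eta_{i\perp}\cdot v)\ge-N^{-1/2}$ for every $i$,*
$$|w-\chi v|\le C|v|^2+\varepsilon,\qquad\text{and, if }\rho\ge2,\quad |e|\le\kappa(C|v|^2+\varepsilon).$$

*Proof.* Let $\Phi(y)$ be either $y$ or $r(y)/\kappa$. Let $R$ be the matrix with rows $R_i=\Phi(\eta_{i\perp})$, and put $\sigma_i(v)=\operatorname{sign}(\eta_{i1}+\eta_{i\perp}\cdot v)$.

The density bounds give $|\mathbb E\operatorname{sign}(\eta+t)-\chi t|\le Ct^2$ for all $t$. By Cauchy–Schwarz, for every unit vector $\hat u$,
$$\big|\mathbb E[(R_i\cdot\hat u)\sigma_i(v)]-\chi\,\mathbb E[\eta\Phi(\eta)]\,\hat u\cdot v\big|\le C|v|^2.\tag{4}$$

Fix $0<\epsilon<1/4$. Write $R=R'+R''$, where $R'$ keeps the entries with $|\eta_{i\mu}|\le T$. By (2), we can choose $T=T(\epsilon)$ so that the entries of $R''$ have variance at most $\epsilon^2$. Both parts are centered. Whp $\|R''\|\le3\epsilon\sqrt N$, so $R''$ contributes $O(\epsilon)$ to $N^{-1}R^\top\sigma$ for every $\sigma$. It also contributes $O(\epsilon)$ to the mean in (4).

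For fixed $\hat u$ and $v$, the variables $(R'_i\cdot\hat u)\sigma_i(v)$ are i.i.d. and subgaussian, with a constant depending only on $\epsilon$. Their average deviates from its mean by $\epsilon$ with probability at most $2e^{-c(\epsilon)N}$. Take a $\frac12$-net of unit vectors $\hat u$ and an $\epsilon^2$-net of points $v'$ in the unit ball. There are at most $(C/\epsilon^2)^K$ pairs. For small $\gamma$, a union bound gives whp, at every net point,
$$\big|N^{-1}R^\top\sigma(v')-\chi\,\mathbb E[\eta\Phi(\eta)]\,v'\big|\le C(|v'|^2+\epsilon).$$
The same union bound shows that at most $C(\epsilon+|v'|^4)N$ sites have $|\eta_{i1}+\eta_{i\perp}\cdot v'|\le\epsilon$. Here we use the density bound and $\mathbb P(|\eta_{i\perp}\cdot v'|>\frac14)\le C|v'|^4$.

Now take $v,\sigma$ as in the statement, and the nearest net point $v'$. If $\sigma_i\ne\sigma_i(v')$, then either $i$ is one of the sites just counted or $|\eta_{i\perp}\cdot(v-v')|\ge\epsilon/2$. The norm bound allows at most $C\epsilon^2N$ sites of the second kind. Therefore
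$$N^{-1}|R^\top(\sigma-\sigma(v'))|\le C(\sqrt\epsilon+|v'|^2).$$
Choose $\epsilon$ small and use (3). ∎

## Appendix B. Rotating one pattern into another

Let $\Psi:\mathbb R^V\to\mathbb R$ be a smooth penalty with bounded Hessian, and put
$$F(\eta)=N\max_\sigma\,\big(W-\Psi(m)\big).$$
All order parameters below are evaluated at the lexicographically first maximizer $\sigma$. Define
$$h_x=-\partial_x\Psi(m),\qquad a_x=h_x+\sum_{y\sim x}m_y,\qquad v_x=\sum_{y\sim x}w_y .$$
Where they exist, the derivatives of $F$ in $\eta^x_{i1}$ and $\eta^x_{i2}$ are $\sigma^x_ia_x$ and $\sigma^x_iv_{x,2}$. The subscript $2$ denotes the component $\mu=2$.

The maximizer is unchanged if the patterns $\mu\ge2$ are permuted, or one of them is negated, simultaneously in all layers. In particular,
$$N\,\mathbb E v_{x,2}^2=\tfrac N{K-1}\mathbb E|v_x|^2\le C/\gamma\quad\text{for large }N.\tag{5}$$

Assume that $h$ converges in probability to a deterministic $\bar h\ge0$, possibly along a subsequence. Write $\mathcal E_h(s)=\mathcal E(s)+\sum_x\bar h_xs_x^2$.

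The planar flow
$$\dot\alpha=f(\beta),\qquad\dot\beta=-f(\alpha)$$
preserves area and the product density of two entries. It therefore preserves their joint law. For deterministic $s$ supported in $P$, let $\mathcal R_s$ run this flow for time $s_x/\sqrt N$ on every pair $(\eta^x_{i1},\eta^x_{i2})$. Then $\mathcal R_s\eta$ has the law of $\eta$.

For $x\in P$ put
$$p_x=\frac1N\sum_i\sigma^x_if(\eta^x_{i1}),\qquad q_x=\frac1N\sum_i\sigma^x_if(\eta^x_{i1})f'(\eta^x_{i2}),\qquad T_x=a_x(w_x+e_x)-p_xv_x .$$
On $I$ set $p_x=q_x=m_x$. By (2) and the law of large numbers,
$$|m_x|\le1+o(1),\qquad |p_x-m_x|+|q_x-m_x|\le C\kappa_x+o(1).\tag{6}$$

Keep $\sigma$ fixed and apply $\mathcal R_s$. Taylor expansion of the flow gives
$$\begin{aligned}N(m'_x-m_x)&=s_x\sqrt N(w_x+e_x)_2-\tfrac12s_x^2q_x+O(N^{-1/2}),\\ \sqrt N(w'_{x,2}-w_{x,2})&=-s_xp_x+O(N^{-1/2}),\end{aligned}\tag{7}$$
with these remainder bounds in every $L^k$. By exchangeability, $w_{x,2}$ and $e_{x,2}$ tend to zero in every $L^k$, so $N|m'-m|^2$ does too. The change of $N(W-\Psi)$ is thus $X-Q+o(1)$ in $L^2$, where
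$$X=\sqrt N\sum_xs_xT_{x,2},\qquad Q=\tfrac12\sum_xs_x^2a_xq_x-\sum_{xy\in E}s_xs_yp_xp_y.$$
Replacing $p$ and $q$ by $m$ turns $Q$ into
$$\tfrac12\sum_{xy\in E}m_xm_y(s_x-s_y)^2+\tfrac12\sum_xh_xm_xs_x^2 .$$
Using (6) and $\kappa_x|s_xs_y|\le2\kappa_xs_x^2+(s_x-s_y)^2$, we obtain
$$|Q|\le C\mathcal E_h(s)+o(1).\tag{8}$$

The vector $T_x$ is the torque on layer $x$. The next lemma says that the torques on different layers largely cancel.

**Lemma 2.** *If $s$ is deterministic and supported in $S\subset P$, then*
$$\limsup_N\mathbb E\Big|\sum_xs_xT_x\Big|\le C(\gamma|S|)^{1/4}\mathcal E_h(s)^{1/2}+C(1+\|\bar h\|_\infty)\sqrt\gamma\,\|s\|_2 .$$

*Proof.* Let $\bar F$ be $F$ averaged over the entries $\eta^x_{i2}$ with $x\in S$. The Poincaré inequality, (2) and (5) give $\|F-\bar F\|_{L^2}^2\le C|S|/\gamma$.

The function $\bar F$ is locally Lipschitz. Its derivative along the flow is almost everywhere
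$$N^{-1/2}\sum_{x\in S}\sum_is_x\,\frac{\partial\bar F}{\partial\eta^x_{i1}}\,f(\eta^x_{i2}).$$
The factors $f(\eta^x_{i2})$ are independent, centered, and independent of $\nabla\bar F$. This derivative therefore has second moment at most $C\sum_xs_x^2\,\mathbb Ea_x^2$. Since the flow preserves the law,
$$\|F\circ\mathcal R_{\pm s}-F\|_{L^2}\le C\sqrt{|S|/\gamma}+C(1+\|\bar h\|_\infty)\|s\|_2 .$$

The old maximizer is a competitor in the rotated system, so $F\circ\mathcal R_{\pm s}-F\ge\pm X-Q+o(1)$. The two signs together bound $|X|$. Exchangeability gives $\mathbb EX^2=\frac N{K-1}\mathbb E|\sum_xs_xT_x|^2$. With (8), this yields
$$\limsup_N\mathbb E\Big|\sum_xs_xT_x\Big|\le C\Big(\sqrt{|S|}+\sqrt\gamma\,(1+\|\bar h\|_\infty)\|s\|_2+\sqrt\gamma\,\mathcal E_h(s)\Big).$$
Apply this to a positive multiple of $s$ and optimize the multiple. ∎

## Appendix C. The upper bound on the capacity

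Suppose the network retrieves. Choose a smooth $\Psi\ge0$ that vanishes near $B$ and equals $10|E|$ outside a compact subset of $O$. Whp $|W|\le4.5|E|$ for all $\sigma$, so the maximizer has $m\in O$. The barrier then forces $m\in B$. Appendix B applies with $\bar h=0$, and whp all $m_x>\frac12$.

Fix $S\subset V$ and a unit vector $t$ supported in $S$. Put $b_x=\sqrt{\rho_x/(1+\rho_x)}$ and $\hat\eta^x=\eta^x_{\cdot1}/|\eta^x_{\cdot1}|$. Let $\Theta_t$ replace each column $\eta^x_{\cdot2}$ by $\eta^x_{\cdot2}-t_xb_x\hat\eta^x$. We estimate
$$\Delta(t)=\mathbb EF(\Theta_t\eta)-\mathbb EF(\eta)$$
in two ways.

**The gain is small on average.** The map $\Theta_t$ shifts the Gaussian vectors $z^x_{\cdot2}$ with $x\in S$. Let $\mathcal F$ be generated by all the other variables $\xi,z$. The variables $\zeta_x=z^x_{\cdot2}\cdot\hat\eta^x$, $x\in S$, are independent standard Gaussians, independent of $\mathcal F$.

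The likelihood ratio of the shift is $e^{-t\cdot\zeta-1/2}$. Since $F$ is even in pattern 2,
$$\Delta(t)=\mathbb E\Big[(F-\mathbb E[F|\mathcal F])\big(e^{-1/2}\cosh(t\cdot\zeta)-1\big)\Big].$$
As $t$ runs through an orthonormal basis $(t^k)$ of $\mathbb R^S$, the second factors are independent and centered, with variance $\cosh1-1$. Bessel's inequality, the Gaussian Poincaré inequality and (5) give
$$\sum_k\Delta(t^k)^2\le C|S|/\gamma.\tag{9}$$

**A weakly anchored state would gain a lot.** For $s$ supported in $P$, we have $\mathbb EF(\Theta_t\eta)=\mathbb EF(\Theta_t\mathcal R_s\eta)$. Use the maximizer for $\eta$ as a competitor. The first line of (7) is unchanged. The right side of the second becomes $-s_xp_x-t_xb_xm_x+o(1)$.

The terms linear in $w_{x,2}$ or $e_{x,2}$ have mean zero, because they are odd in pattern 2. The remainders vanish in $L^1$, by (5). The terms quadratic in $t$ are bounded by $C$. By (8),
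$$\Delta(t)\ge\sum_x\sum_{y\sim x}t_xb_x\,\mathbb E[m_xp_y]\,s_y-C\mathcal E(s)-C-o(1).$$
By (6) and Cauchy–Schwarz, replacing $p_ys_y$ by $m_ys_x$ costs at most $C\mathcal E(s)^{1/2}+o(1)$. Pass to a subsequence along which
$$b_x\,\mathbb E\Big[m_x\sum_{y\sim x}m_y\Big]\to\beta_x\in[c,C]\qquad(x\in P),$$
and put $\beta_x=1$ on $I$. Then
$$\liminf_N\Delta(t)\ge\sum_x\beta_xt_xs_x-C\mathcal E(s)-C.\tag{10}$$
This extends to all $s\in\mathbb R^V$, with a larger $C$, by applying it to $s\mathbf 1_P$. Indeed, $\kappa\ge1/9$ on $I$ gives $\mathcal E(s\mathbf 1_P)\le C\mathcal E(s)$ and $|\sum_{x\in I}t_xs_x|\le3\mathcal E(s)^{1/2}$.

Take $s=cG(\beta t)$ in (10), to get $\liminf_N\Delta(t)\ge c\langle\beta t,G\beta t\rangle-C$. Choose $(t^k)$ to be an eigenbasis of the positive definite matrix $(\beta_xG(x,y)\beta_y)_{x,y\in S}$. Summing its squared eigenvalues and using (9),
$$\sum_{x,y\in S}G(x,y)^2\le C|S|/\gamma+C|S|\le C'|S|/\gamma .$$
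This proves part 1. ∎

## Appendix D. The lower bound on the capacity

We confine the network near the archetype by a soft wall, and show that near-optimal states stay away from the wall.

We choose a small $\delta$, then $\varepsilon$, then the constant $c$ in the hypothesis $\gamma\le c\Gamma_-$. Since $\operatorname{cap}(\{x\})\le D+1$, we have $\Gamma_-\le C$. We may therefore assume $\gamma\le\min(\gamma_0(\varepsilon),\sqrt\delta,\Gamma_-)$.

Let $\psi$ be smooth and nondecreasing, zero on $(-\infty,0]$, equal to $10D$ on $[\delta,\infty)$, and with $\psi'\le C/\delta$. For $u\in\mathbb R^V$ put
$$\Psi_*(m)=\sum_x\psi(\bar m_x-\delta-m_x),\qquad \Psi_u(m)=\Psi_*(m)+|m-u|^2 .$$
Let $F_*\ge F_u$ be the corresponding maxima.

**Lemma 3.** *If $\mathbb E(F_*-F_u)/N\to0$ along a subsequence, then $u_x>\bar m_x-\delta/2$ for every $x$.*

*Proof.* We work along this subsequence, at the maximizer for $\Psi_u$.

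*Step 1: rough localization.* The hypothesis implies that $m\to u$ in probability, and that $\sigma$ maximizes $W-\Psi_*$ up to $o(1)$. Replacing layer $x$ by its majority vote removes its penalty and changes $W$ by at most $9D$. Hence
$$\tfrac12<\bar m_x-2\delta<u_x\le\bar m_x .$$
Also $h_x\to\bar h_x\in[0,C/\delta]$, and $a_x\to\bar a_x=\bar h_x+\sum_{y\sim x}u_y>\frac12$.

The sum of $|\eta^x_{i1}|$ over the sites that disagree with the majority vote is at most $(\delta+o(1))N$. Since $\mathbb P(|\eta|\le\sqrt\delta)\le C\sqrt\delta$, there are whp at most $C\sqrt\delta N$ such sites. The majority vote itself has $|w_x|^2\to\gamma$. Put $\theta=\delta^{1/4}$. The norm bound, (2), (3) and Cauchy–Schwarz give whp
$$|w_x|\le C\theta,\qquad\text{and on }P,\quad |p_x-\bar p_x|\le C\kappa_x\theta,\quad \bar p_x:=u_x-\lambda_x\ge\tfrac12 .\tag{11}$$

Flipping $\sigma_i^x$ changes $N(W-\Psi_u)$ by
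$$-2\sigma^x_i(a_x\eta^x_{i1}+\eta^x_{i\perp}\cdot v_x)+O\big((\eta^x_{i1})^2/N\big),$$
and this change is nonpositive. Thus, whp, for all $i$ and $x$,
$$\sigma^x_i(\eta^x_{i1}+\eta^x_{i\perp}\cdot v_x/a_x)\ge-N^{-1/2}.\tag{12}$$
Lemma 1 therefore applies with $v=v_x/a_x$, whose norm is at most $C\theta\le1$.

*Step 2: a linear equation.* Put $\varphi_x=w_x/u_x$ and $Y=\max_x\limsup_N\mathbb E|\varphi_x|$. For $x\in I$, (1) gives $\chi_x/u_x\le1-c_1$ for small $\delta$, with $c_1>0$ absolute. Moreover $\limsup_N\mathbb E|v_x|/\bar a_x\le Y$. By Lemma 1,
$$\limsup_N\mathbb E|\varphi_x|\le(1-c_1)Y+C(\theta Y+\varepsilon)\qquad(x\in I).\tag{13}$$

For $x\in P$ define
$$(\mathcal L\varphi)_x=\sum_{y\sim x}u_xu_y(\varphi_x-\varphi_y)+\omega_x\varphi_x,\qquad \omega_x=\frac{u_x\bar a_x\lambda_x}{\bar p_x}+u_x\bar h_x\asymp\kappa_x+\bar h_x .$$
Then $(\mathcal L\varphi)_x=(u_x/\bar p_x)(\bar a_xw_x-\bar p_xv_x)$ exactly. Comparing this with $T_x$, and using Lemma 1 and (11),
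$$\limsup_N\mathbb E\Big|(\mathcal L\varphi)_x-\frac{u_x}{\bar p_x}T_x\Big|\le C\omega_x(\theta Y+\varepsilon).\tag{14}$$

Fix $o\in P$. Let $g$ vanish on $I$ and solve $\mathcal Lg=\mathbf 1_{\{o\}}$ on $P$. It is deterministic, and nonnegative by the maximum principle. Summation by parts gives
$$\varphi_o=\sum_{x\in P}g_x(\mathcal L\varphi)_x+\sum_{y\in I}\pi_y\varphi_y,\qquad \pi_y=\sum_{x\sim y}g_xu_xu_y .$$
Applied to a constant function, this identity gives $\sum_Pg_x\omega_x+\sum_I\pi_y=1$. Hence (13) and (14) imply
$$\limsup_N\mathbb E|\varphi_o|\le(1-c_1)Y+C(\theta Y+\varepsilon)+\limsup_N\mathbb E\Big|\sum_{x\in P}g_x\frac{u_x}{\bar p_x}T_x\Big|.\tag{15}$$

*Step 3: level sets of the Green function.* For $s$ supported in $P$ we have $\langle s,\mathcal Ls\rangle\asymp\mathcal E_h(s)$. If $\Lambda$ is nondecreasing and 1-Lipschitz with $\Lambda(0)=0$, comparison term by term gives
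$$\langle\Lambda(g),\mathcal L\Lambda(g)\rangle\le\langle\Lambda(g),\mathcal Lg\rangle=\Lambda(g_o).\tag{16}$$
Decompose
$$g=\sum_{j\in\mathbb Z}g^j,\qquad g^j=\min\{(g-2^{-j})_+,2^{-j}\}.$$
The support of $g^j$ is $S_j=\{g>2^{-j}\}$. By (16), $\mathcal E_h(g^j)\le C2^{-j}$. Applying (16) to $\min(g,2^{-j})$ gives $\operatorname{cap}(S_j)\le C2^j$, so $|S_j|\le\operatorname{Vol}(C2^j)$.

Since $u_x/\bar p_x=1+O(\kappa_x)$, the functions $s^j=(u/\bar p)g^j$ satisfy
$$\mathcal E_h(s^j)\le C2^{-j},\qquad \|s^j\|_2\le C2^{-j}|S_j|^{1/2}.$$
Lemma 2 bounds the contribution of $s^j$ by $C\delta^{-1}(\alpha_j+\alpha_j^2)$, where $\alpha_j=2^{-j/2}(\gamma|S_j|)^{1/4}$. By the definition of $\Gamma_-$,
$$\sum_j\alpha_j\le C(\gamma/\Gamma_-)^{1/4}.$$
We may sum these bounds, because $s\mapsto\limsup_N\mathbb E|\sum_xs_xT_x|$ is a finite, hence continuous, seminorm on $\mathbb R^P$. The last term of (15) is therefore at most $C\delta^{-1}(\gamma/\Gamma_-)^{1/4}$.

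*Step 4: closing the estimate.* Take $\delta$ so small that $C\theta\le c_1/2$ in (13) and (15). Maximizing over the layers gives
$$Y\le C\varepsilon+C\delta^{-1}(\gamma/\Gamma_-)^{1/4}.$$
By (12),
$$|\eta^x_{i1}|-\sigma^x_i\eta^x_{i1}\le2|\eta^x_{i\perp}\cdot v_x|/a_x+2N^{-1/2}.$$
Averaging over $i$ and using the norm bound gives $\bar m_x-u_x\le CY$. This is less than $\delta/2$ once $\varepsilon$ and $c$ are small. ∎

**The barrier.** Resample one row $\eta^x_i$ to $\tilde\eta^x_i$. Keeping the old maximizer shows that $F_*$, or $F_u$, decreases by at most
$$|(\eta^x_i-\tilde\eta^x_i)\cdot(a_x,v_x)|+O\big((\eta^x_{i1}-\tilde\eta^x_{i1})^2/N\big).$$
By the norm bound, the squares of these quantities have expected sum $O(N)$. The Efron–Stein inequality shows that $F_*/N$ and $F_u/N$ concentrate around their means.

Let $\mathcal U$ be the compact set of $u\in[-2,2]^V$ with $u_x\le\bar m_x-\delta/2$ for some $x$. By Lemma 3, each $u\in\mathcal U$ has $\liminf_N\mathbb E(F_*-F_u)/N\ge3\epsilon_u$ for some $\epsilon_u>0$. Whp, every $\sigma$ with $|m-u|^2<\epsilon_u$ then satisfies
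$$W-\Psi_*\le F_u/N+\epsilon_u\le F_*/N-\epsilon_u .$$
Cover $\mathcal U$ by finitely many such balls, and let $\varepsilon_0$ be the least of their $\epsilon_u$. Put
$$B=\prod_x[\bar m_x-\delta/2,\,2],\qquad O=\prod_x(\bar m_x-\delta,\,\infty).$$
Whp all configurations have $m\in[-2,2]^V$. Those with $m\notin B$ therefore lie at least $\varepsilon_0$ below the maximum of $W-\Psi_*$. Since $\Psi_*$ vanishes on $O$, the network retrieves.

**The Mattis magnetization.** The maximizer for $\Psi_*$ is a function of $\eta$. Given $\eta$, the entries $\xi^x_{i1}$ are independent with means $\tanh(\nu_x\eta^x_{i1})$. Here $\nu_x=\sqrt{1+\rho_x}/\rho_x$ for every entropy, with $\nu_x=\infty$ when $\rho_x=0$.

As in Step 1, $m\in B$ forces agreement with the majority vote outside $C\sqrt\delta N$ sites. By Cauchy–Schwarz, the Mattis magnetization is whp at least
$$\mathbb E|\tanh\nu\eta|-C\delta^{1/4}\|\tanh\nu\eta\|_{L^2}-o(1).$$
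The first term equals $\operatorname{erf}(1/\sqrt{2\rho})$, and
$$\|\tanh\nu\eta\|_{L^2}\le\min(1,\nu)\le C\operatorname{erf}(1/\sqrt{2\rho}).$$
Choosing $\delta$ small in terms of $\tau$ proves part 2. ∎

## Appendix E. Evaluation of the bounds

**Part 3.** Testing with the minimizer in the definition of $\operatorname{cap}(S)$ gives $\langle\mathbf 1_S,G\mathbf 1_S\rangle\ge|S|^2/\operatorname{cap}(S)$. By Cauchy–Schwarz,
$$\Gamma_+\le\Gamma:=\min_{S\ne\emptyset}\operatorname{cap}(S)^2/|S|.$$

Each term in the series defining $\Gamma_-$ is at most $\Gamma^{-1/4}$. Since $\operatorname{cap}(V)=\kappa_V\le n$, the terms with $2^j\ge\kappa_V$ form a geometric series, with sum at most $C\Gamma^{-1/4}$.

Suppose $s\ge1$ somewhere. If $s\ge\frac12$ everywhere, then $\mathcal E(s)\ge\kappa_V/4$. Otherwise $s$ drops by $\frac12$ along a path, and $\mathcal E(s)\ge1/(4n)$. The terms with $2^j<\kappa_V/(4n^2)$ therefore vanish. Only $O(\log n)$ terms remain. ∎

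**Corollary 1.** In both cases $\|s\|_2^2\le C\ell^2\mathcal E(s)$. This follows from $\kappa_x\ge(1+\rho)^{-2}$ and, in case (b), from summing along lines that start at the clean face.

Partition the grid into boxes with sides comparable to $\ell$. The discrete Sobolev inequality on each box gives
$$\|s\|_q^2\le C\ell^{\,2-d+2d/q}\,\mathcal E(s),$$
with $q=6$ for $d\le3$ and $q=2d/(d-2)$ for $d\ge4$. These two inequalities bound $\operatorname{Vol}$ as follows.

- For $d\le3$, put $y=t\ell^{2-d}$. Then $\operatorname{Vol}(t)/t^2\le C\ell^{4-d}\min(y,1/y)$.
- For $d\ge4$, we have $\operatorname{Vol}(t)=0$ when $t<c$, and $\operatorname{Vol}(t)/t^2\le C\min(t^{(4-d)/(d-2)},\ell^2/t)$.

Summing fourth roots over dyadic $t$ gives the three lower bounds.

For the upper bounds, place the clean face, if any, at first coordinate zero. Restrict $\mathcal E$ to functions supported in $\{1,\dots,L\}^d$. The min–max principle and the Dirichlet eigenvalues of this cube give
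$$\frac1{\Gamma_+}\ge\frac{\operatorname{tr}G^2}{n}\ge\frac c{L^d}\sum_{k\in\{1,\dots,L\}^d}\Big(\frac{|k|^2}{L^2}+\frac1{\ell^2}\Big)^{-2}.$$
The terms with $\|k\|_\infty\le L/\ell$ contribute at least $c\ell^{4-d}$. For $d=4$, each dyadic shell between $L/\ell$ and $L$ adds a constant, for a total of at least $c\log(2\ell)$. ∎

**Corollary 2.** The upper bound follows from parts 1 and 3 with $S=V$.

For the lower bound, let $s\ge1$ on $S$, and let $\bar s$ be its mean over $V$. The spectral gap gives $\sum_x(s_x-\bar s)^2\le C\mathcal E(s)$. If $\bar s\le\frac12$, then $|S|\le C\mathcal E(s)$. Otherwise
$$\kappa_V/4\le2\sum_x\kappa_xs_x^2+2\sum_x(s_x-\bar s)^2\le C\mathcal E(s).$$
Thus $\operatorname{cap}(S)\ge c\min(|S|,\kappa_V)$. For $t<c\kappa_V$ this gives $\operatorname{Vol}(t)\le\lfloor Ct\rfloor$, and always $\operatorname{Vol}(t)\le n$. Hence
$$\Gamma_-^{-1/4}\le C+Cn^{1/4}\kappa_V^{-1/2},$$
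and part 2 completes the proof. ∎

## References

[1] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *PNAS* 79 (1982).

[2] B. Kosko, Bidirectional associative memories, *IEEE Trans. Syst. Man Cybern.* 18 (1988).

[3] E. Agliari, A. Alessandrelli, A. Barra, M. S. Centonze, F. Ricci-Tersenghi, Generalized hetero-associative neural networks, *J. Stat. Mech.* (2025).

[4] A. Alessandrelli, A. Barra, A. Ladiana, A. Lepre, F. Ricci-Tersenghi, Beyond disorder: unveiling cooperativeness in multidirectional associative memories, arXiv:2503.04454.

[5] A. Alessandrelli, A. Barra, A. Ladiana, A. Lepre, F. Ricci-Tersenghi, Supervised and unsupervised protocols for hetero-associative neural networks, arXiv:2505.18796.

[6] A. Barra, G. Genovese, P. Sollich, D. Tantari, Phase diagram of restricted Boltzmann machines and generalised Hopfield networks with arbitrary priors, arXiv:1702.05882.

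[7] F. Camilli, P. Contucci, E. Mingione, The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618.

[8] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.

[9] A. I. Larkin, *Sov. Phys. JETP* 31 (1970) 784; Y. Imry, S.-K. Ma, *Phys. Rev. Lett.* 35 (1975) 1399.

[10] M. Aizenman, J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, *Comm. Math. Phys.* 130 (1990).

[11] P. Dario, M. Harel, R. Peled, Quantitative disorder effects in low-dimensional spin systems, arXiv:2101.01711.

[12] B. Dembin, D. Elboim, D. Hadas, R. Peled, Minimal surfaces in random environment, arXiv:2401.06768.

[13] C. M. Newman, Memory capacity in neural network models: rigorous lower bounds, *Neural Networks* 1 (1988).

[14] Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, *Probab. Theory Related Fields* 78 (1988).

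[15] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).
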